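# Ties and the Complexity of Local Monotonicity in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an arc of a probabilistic network is monotone depends on how the values of its endpoints are ordered. We ask under how many different orderings of the parent one probability table can be monotone, when the $k$ values of the child may be reordered freely. Suppose that the rows are distinct and that any two of them agree in at most $t$ columns. Up to reversal, the largest possible number $\beta(k,t)$ is $\lfloor k/2\rfloor$ for $t=0$, is $\Theta(k^{\lfloor t/2\rfloor+1})$ for every fixed $t$, and is $k!/2$ for $t=k-2$. We then classify the problem of ordering all values so that every arc is monotone, for all fixed $k$ and $t$. It is solvable in polynomial time on arbitrary graphs if $k\le 3$ or $k+t\le5$, and it is NP-complete otherwise. In each NP-complete case it can be solved in time $\beta(k,t)^W$ times a polynomial, given a tree decomposition of width $W$. Under the Strong Exponential Time Hypothesis, no smaller base is possible.

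## 1 Introduction

Experts who help to build a probabilistic network often know the direction of an influence: a more advanced disease should make a worse test result more likely. Verifying such properties for a network as a whole is highly intractable [vdGBF04], and so is finding orderings of the values for which they hold [Kwi07]. One can instead examine the arcs separately and give each a sign, as in qualitative networks [Wel90]. A sign presupposes that the values of both endpoints are ordered. For a variable such as the location of a tumor, this ordering has to be chosen.

Kwisthout, Bodlaender and Tel [KBT07, KBT08] introduced the problem of choosing the orderings so that every arc becomes monotone. They gave an algorithm with exponential factor $(k!)^W$, where $k$ bounds the number of values per variable and $W$ is the treewidth. They also proved that *maximizing* the number of monotone arcs is NP-hard for $k=3$. Their results do not tell whether making *all* arcs monotone is hard, or how many of the $k!$ orderings really have to be distinguished. We know of no later work on either question.

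| | $y_0$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ |
|---|---|---|---|---|---|---|
| $x_1$ | 7 | 5 | 2 | 1 | 3 | 6 |
| $x_2$ | 3 | 6 | 7 | 5 | 2 | 1 |
| $x_3$ | 2 | 1 | 3 | 6 | 7 | 5 |

*Table 1: The probabilities $\Pr(y\mid x)$ of an arc $(X,Y)$, multiplied by 24*

Consider Table 1. If we list the columns as $y_0y_1y_5y_2y_4y_3$, the arc is monotone for $x_1<x_2<x_3$. The list $y_2y_3y_1y_4y_0y_5$ gives $x_2<x_3<x_1$, and the list $y_4y_5y_3y_0y_2y_1$ gives $x_3<x_1<x_2$. So any value of $X$ can be the middle one. The $3\times3$ identity matrix has this property too, but its columns contain equal entries, which we call *ties*. We will see that without ties six columns are necessary.

In this paper we show that ties control both the number of such orderings and the complexity of choosing among them. Let $t$ bound the number of columns in which two rows tie, with $t=\infty$ if identical rows are allowed. Table 2 summarizes the complexity results.

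| | $t=0$ | $t=1$ | fixed $t\ge2$ | $t=\infty$ |
|---|---|---|---|---|
| polynomial on all graphs for | $k\le5$ | $k\le4$ | $k\le3$ | $k\le3$ |
| NP-complete for | $k\ge6$ | $k\ge5$ | $k\ge4$ | $k\ge4$ |
| optimal base $\beta(k,t)$ | $\lfloor k/2\rfloor$ | $k$ (odd $k$); $k-1$ or $k$ (even $k$) | $\Theta(k^{\lfloor t/2\rfloor+1})$ | $k!/2$ |

*Table 2: Making all arcs monotone. The last row gives the base of the exponential dependence on treewidth in the NP-complete cases; optimality assumes the Strong Exponential Time Hypothesis*

For example, with six values per variable the optimal base is 360 in general and 3 without ties. For fixed finite $t$, only the numbers of values of the childless variables enter the exponential part of the running time.

Section 2 contains the definitions. We bound $\beta(k,t)$ in Section 3 and give the algorithms in Section 4. NP-completeness is proved in Section 5 and optimality of the base in Section 6. Section 7 concludes the paper.

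## 2 Preliminaries

A network $\mathcal B$ consists of an acyclic directed graph and, for each variable, an explicit table of rational conditional probabilities. We write $|\mathcal B|$ for its encoding length. Every variable $X$ has a set $\Omega(X)$ of at least two values. A *root* has no parents and a *sink* has no children. A *context* of an arc $(X,Y)$ is an assignment $\mathbf z$ of values to the other parents of $Y$. Tree decompositions refer to the underlying undirected graph, without moralization.

### 2.1 Local monotonicity

An *ordering* of $X$ is a total order $\sigma$ on $\Omega(X)$, and $\sigma^T$ is its reverse. Its initial segments are its *prefixes*, and its first and last values are its *ends*.

**Definition 1 (monotone arc).** An arc $(X,Y)$ is *isotone* for orderings $\sigma$ of $X$ and $\tau$ of $Y$ if
$$\Pr(Y\in S\mid x,\mathbf z)\ \ge\ \Pr(Y\in S\mid x',\mathbf z)$$
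whenever $x<_\sigma x'$, $S$ is a prefix of $\tau$, and $\mathbf z$ is a context. It is *monotone* if it is isotone for $(\sigma,\tau)$ or for $(\sigma^T,\tau)$.

Reversing either ordering does not affect monotonicity. We use the word *interpretation* for an ordering up to reversal. An interpretation of a ternary variable is identified with its middle value.

### 2.2 Ties and profiles

**Definition 2 (tie number).** For an arc $(X,Y)$, distinct values $x,x'$ of $X$ *tie at* $y$ if $\Pr(y\mid x,\mathbf z)=\Pr(y\mid x',\mathbf z)$ in every context. They are *twins* if they tie at every $y$. The *tie number* of the arc is $\infty$ if there are twins. Otherwise it is the largest number of values at which one pair $x,x'$ ties. The tie number of a variable is the maximum over its incoming arcs (0 for a root), and that of a network is the maximum over its variables.

Since probabilities sum to one, a finite tie number is at most $|\Omega(Y)|-2$. For $k\ge2$ and $t\in\{0,1,\dots,\infty\}$ we study the following problem. The case $t=\infty$ is the problem of [KBT08].

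**LOCAL MONOTONICITY$(k,t)$**
**Instance:** A network with at most $k$ values per variable and tie number at most $t$.
**Question:** Can each variable be given an interpretation so that all arcs are monotone?

We call such a choice a *solution*. An ordering $\tau$ of $Y$ is *admissible* if every parent $X$ has an ordering $\sigma$ such that $(X,Y)$ is isotone for $(\sigma,\tau)$. If two such orderings disagree on $x,x'$, then $x$ and $x'$ give the same cumulative probabilities in all contexts, so they are twins (compare [KBT08, Lemma 6]). Hence, for an arc without twins, $\sigma$ is unique, and we denote it by $\sigma_X(\tau)$. Note that $\sigma_X(\tau^T)=\sigma_X(\tau)^T$.

**Definition 3 (profile).** Let $Y$ have finite tie number. The *profile* of an admissible ordering $\tau$ of $Y$ assigns to each parent $X$ the interpretation given by $\sigma_X(\tau)$. For finite $t$, $\beta(k,t)$ is the largest number of profiles of a variable with at most $k$ values and tie number at most $t$. The parents are unrestricted in number and size. We put $\beta(k,\infty)=k!/2$.

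For a single arc, the profiles correspond to the blocks of the monotonicity scheme of [KBT08].

### 2.3 Properties of admissible orderings

Let $(X,Y)$ be an arc without twins. Choose positive weights $w_{\mathbf z}$ with sum one, and put
$$v_x(y)=\sum_{\mathbf z}w_{\mathbf z}\Pr(y\mid x,\mathbf z).$$
By avoiding finitely many hyperplanes, we can choose the weights so that $v_x(y)=v_{x'}(y)$ only if $x,x'$ tie at $y$. The vectors $d=v_x-v_{x'}$ with $x\ne x'$ are the *differences* of the arc. Each is nonzero, has coordinate sum zero, and vanishes exactly at the ties of $x,x'$.

An ordering $\tau$ *fits* a nonzero vector $d$ with sum zero if the sums of $d$ over the prefixes of $\tau$ are all nonnegative or all nonpositive. We write $s_d(\tau)=+1$ or $s_d(\tau)=-1$ accordingly.

**Lemma 4.** *An admissible ordering $\tau$ fits every difference $d=v_x-v_{x'}$, and $s_d(\tau)=+1$ if and only if $x$ precedes $x'$ in $\sigma_X(\tau)$. Along $\tau$, the first nonzero entry of $d$ has sign $s_d(\tau)$ and the last nonzero entry has sign $-s_d(\tau)$.*

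*Proof.* Average the inequalities of Definition 1 over the contexts. The first nonzero entry equals a prefix sum. The last nonzero entry equals minus the prefix sum just before it. □

In particular, orderings with different profiles give different signs to some difference.

### 2.4 Constructing tables

All our constructions have the following form. For each parent we prescribe distinct real vectors $v_x$, one for each of its values, indexed by $\Omega(Y)$ and with sum zero.

**Lemma 5.** *There is a rational table for $Y$ with these properties. Values $x,x'$ of a parent tie exactly at the zeros of $v_x-v_{x'}$. An ordering $\tau$ is admissible if and only if it fits all these vectors. In that case $x$ precedes $x'$ in $\sigma_X(\tau)$ if and only if $s_{v_x-v_{x'}}(\tau)=+1$.*

*Proof.* For small $\eta>0$, the formula
$$\Pr(y\mid x_1,\dots,x_r)=\frac1{|\Omega(Y)|}+\eta\sum_{i=1}^r v_{x_i}(y)$$
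defines a positive real table. Replacing $x'$ by $x$ changes the distribution by $\eta(v_x-v_{x'})$ in every context. If $\tau$ fits all these vectors, the signs define a total order on each parent, because vectors with nonnegative prefix sums are closed under addition. So the real table has the stated properties.

These properties depend only on the signs of the numbers $\Pr(Y\in S\mid x,\mathbf z)-\Pr(Y\in S\mid x',\mathbf z)$ for $S\subseteq\Omega(Y)$. The positive tables with the same signs form a nonempty, relatively open subset of a rational affine space. This set contains a rational point. □

## 3 The Number of Profiles

By Lemma 4, the first $t+1$ values of an ordering determine its profile, so $\beta(k,t)\le k^{t+1}$. However, the signs can also be read from the other end, and the two readings must agree. We show that this roughly halves the exponent. Throughout this section $t$ is finite and $u=\lfloor t/2\rfloor$.

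### 3.1 Upper bounds

Let $Y$ have at most $k$ values and tie number at most $t$. Select one admissible ordering for each profile, and consider the differences of all arcs into $Y$.

**Lemma 6.** *$\beta(k,0)\le\lfloor k/2\rfloor$ and $\beta(k,1)\le k$.*

*Proof.* Form a multigraph on $\Omega(Y)$ in which each selected ordering is an edge between its two ends.

Let $t=0$. If two edges share a vertex, we may reverse the orderings so that both start there. They then give the same sign to every difference, a contradiction. So the edges form a matching.

Let $t=1$. Consider a cycle $y_1,\dots,y_\ell$ with $\ell\ge2$, and orient its orderings so that $\tau_i$ runs from $y_i$ to $y_{i+1}$, with indices modulo $\ell$. By Lemma 4,
$$d(y_i)\ne0\quad\Longrightarrow\quad s_d(\tau_i)=-s_d(\tau_{i-1}).$$
For each $i$, the orderings $\tau_i$ and $\tau_{i-1}^T$ have different profiles, so some difference $d$ has $s_d(\tau_i)=s_d(\tau_{i-1})$. This $d$ vanishes at $y_i$, and hence nowhere else. Its sign changes exactly $\ell-1$ times around the cycle, so $\ell$ is odd. Consequently no difference changes sign $\ell$ times, and every difference has a zero on the cycle.

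Thus the vertex set of any cycle is exactly the set of values at which some difference vanishes. A second cycle on this vertex set would supply a chord or a parallel edge of the first, and hence a cycle on fewer vertices. So there is at most one cycle, and there are at most $k$ edges. □

For general $t$ we use a theorem of Mader [Mad72]: *for every positive integer $c$, a simple graph with average degree at least $4c$ has a $(c+1)$-connected subgraph.* See [Car20] for a better constant.

**Lemma 7.** *$\beta(k,t)\le 8\,t!\,k^{u+1}$.*

*Proof.* If $|\Omega(Y)|\le2u+1\le t+1$, there are at most $k\cdot t!$ orderings. Otherwise, call the sequence of the first $u+1$ values of an ordering its *head*, and that of the last $u+1$ values its *tail*. Form a bipartite graph $H$ with the possible heads on one side and the possible tails on the other. Each selected ordering is an edge from its head to its tail.

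Call a vertex *blind* for a difference $d$ if $d$ vanishes at all its values. We have three facts.

1. At most $c=2\cdot t!$ vertices are blind for $d$, since $d$ has at most $t$ zeros.
2. No edge has two blind endpoints, since head and tail contain $2u+2>t$ distinct values.
3. All edges at a vertex that is not blind have the same sign $s_d$, by Lemma 4.

By facts 2 and 3, parallel edges would have the same profile, so $H$ is simple. It has at most $2k^{u+1}$ vertices. If it had more than $8\,t!\,k^{u+1}$ edges, its average degree would exceed $4c$, and it would have a $(c+1)$-connected subgraph $H'$.

Fix a difference $d$. By fact 1, $H'$ stays connected when the blind vertices are deleted. By facts 2 and 3, $s_d$ is then constant on all edges of $H'$. This holds for every $d$, so all edges of $H'$ have the same profile. But $H'$ has more than one edge. □

### 3.2 A polygon construction

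Let $k\ge3$, $\Omega(Y)=\mathbb Z_k$, and $e(\theta)=(\cos(2\pi\theta/k),\sin(2\pi\theta/k))$ for real $\theta$. Represent the values of each parent by distinct points $p_x$ in the plane, and apply Lemma 5 to
$$v_x(j)=\langle p_x,e(j)\rangle .$$

A *wall* of a pair $x,x'$ is a number $\theta$ with $\langle p_x-p_{x'},e(\theta)\rangle=0$. Each pair has exactly one wall modulo $k/2$. The walls of a parent cut the circle $\mathbb R/\frac k2\mathbb Z$ into open *sectors*.

By *sorting at* $\theta$ we mean ordering the values by $\langle p_x,e(\theta)\rangle$. As $\theta$ varies, this gives the circular sequence of the point set [GP80]. The resulting interpretation is constant on each sector. Different sectors give different interpretations, because in passing from one to the other some pairs are exchanged and some are not.

Call a parent *well placed* if

- $k$ is even and all its walls lie in open intervals $(j+\frac12,j+1)$ with $j\in\mathbb Z$, or
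- $k$ is odd and all its walls are multiples of $\frac12$.

**Lemma 8.** *If all parents are well placed, then $Y$ has tie number 0 for even $k$ and at most 1 for odd $k$. Its profiles are exactly those obtained by sorting all parents at $j+\frac14$, for a common integer $j$.*

*Proof.* A pair ties at $j$ exactly when $j$ is one of its walls. For even $k$ this never happens. For odd $k$, exactly one of its two walls modulo $k$ is an integer.

Consider the ordering $j,\,j+1,\,j-1,\,j+2,\,j-2,\dots$ of $\mathbb Z_k$. A prefix of length $\ell$, with $0<\ell<k$, is a run of consecutive residues with center $\theta\in\{j,j+\frac12\}$. The sum of $e(i)$ over this prefix is
$$\frac{\sin(\pi\ell/k)}{\sin(\pi/k)}\,e(\theta),$$
a positive multiple of $e(\theta)$. No wall lies in $(j,j+\frac12)$. Hence every prefix sum of $v_x-v_{x'}$ is zero or has the sign of $\langle p_x-p_{x'},e(j+\frac14)\rangle$. The ordering is therefore admissible and has the stated profile.

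Conversely, let $\tau$ be admissible with first value $j$. A pair that does not tie at $j$ gets the sign of $\langle p_x-p_{x'},e(\theta)\rangle$ at $\theta=j$. This is also its sign at $j+\frac14$, and for odd $k$ at $j-\frac14$. For even $k$ we are done.

For odd $k$, the vectors $p_x-p_{x'}$ of all remaining pairs are multiples of one vector $p$ orthogonal to $e(j)$, so the sign of one such pair determines the others. As $\langle p,e(\theta)\rangle$ changes sign at $j$, the profile of $\tau$ is obtained by sorting at $j+\frac14$ or at $j-\frac14$. Finally, $j-\frac14\equiv j+\frac{k-1}2+\frac14$ modulo $k/2$. □

### 3.3 A product construction

**Lemma 9.** *$\beta(k,t)\ge\lfloor k/(6u+6)\rfloor^{u+1}$, and a single parent suffices.*

*Proof.* Let $n=\lfloor k/(6u+6)\rfloor$; we may assume $n\ge2$. The values of $Y$ are $y^+_{ijr}$ and $y^-_{ijr}$, for $0\le i\le u$, $1\le j\le n$ and $1\le r\le3$. We call these two values each other's *mirror*. Put $g(y^\pm_{ijr})=\pm1$ and $\delta=1/(2u+2)$. For $a=(a_0,\dots,a_u)\in\{1,\dots,n\}^{u+1}$ define
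$$d_a(y^+_{ijr})=-d_a(y^-_{ijr})=\begin{cases}2&\text{if } j\ne a_i,\\ -1&\text{if } j=a_i,\ i=u,\\ 0&\text{if } j=a_i,\ i<u,\ r=1,\\ \delta&\text{if } j=a_i,\ i<u,\ r>1.\end{cases}$$
This vector has exactly $2u\le t$ zeros.

For $b\in\{1,\dots,n\}^{u+1}$ let $\tau_b$ consist of three parts:

- the *opening*, with rounds $r=1,2,3$, where round $r$ lists $y^+_{i\,b_i\,r}$ for $i=0,\dots,u$;
- all other values $y^+_{ijr}$, each directly followed by its mirror;
- the mirrors of the opening, in reverse order.

Every prefix sum of $d_a$ or $g$ along $\tau_b$ is either a prefix sum within the opening, or the total of the opening plus the entry at one value $y^+_{ijr}$. In particular, $g$ has sum at least 1 on every nonempty proper prefix.

Suppose $a\ne b$. In each round, $d_a$ has an entry 2, and only its last entry can be negative. So each round has nonnegative partial sums and total at least 1. The opening has total at least 3, and $\tau_b$ fits $d_a$ with sign $+1$.

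Suppose $a=b$. The first round is $0,\dots,0,-1$ and the other two are $\delta,\dots,\delta,-1$. The partial sums are nonpositive and the total is $-3+2u\delta<-2$. Thus $\tau_b$ fits $d_b$ with sign $-1$.

Now choose distinct integers $\rho(a)$. Give the parent two values $x_a,x'_a$ for each $a$, with vectors $4k\rho(a)g$ and $4k\rho(a)g+d_a$. For values with different indices, the difference is a nonzero integer multiple of $4kg$, plus a vector with entries in $[-3,3]$. It has no zeros, and every $\tau_b$ fits it, with a sign independent of $b$.

So the tie number is $2u$ and all $\tau_b$ are admissible. For $b\ne b'$, the two orderings of the parent agree on values with different indices and disagree on $x_b,x'_b$. This gives $n^{u+1}$ profiles. □

**Theorem 10.** *For $k\ge2$ and finite $t$:*

1. *$\beta(k,0)=\lfloor k/2\rfloor$.*
2. *$\beta(k,1)=k$ for odd $k$, and $k-1\le\beta(k,1)\le k$ for even $k$.*
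3. *For fixed $t$, $\beta(k,t)=\Theta(k^{\lfloor t/2\rfloor+1})$.*
4. *$\beta(k,t)=k!/2$ for $t\ge k-2$.*

*Each lower bound is attained by a single arc.*

*Proof.* Lemma 6 gives the upper bounds in parts 1 and 2. For $k=3$ or $k\ge5$, put $n=k/2$ if $k$ is even and $n=k$ if $k$ is odd. Take one parent whose points form a regular $n$-gon. Its chords have exactly $n$ equally spaced directions. After a rotation, its walls are the numbers $j+\frac34$ for even $k$, and the multiples of $\frac12$ for odd $k$. Each of the $n$ sectors contains a number $j+\frac14$ modulo $k/2$, so Lemma 8 gives $n$ profiles.

Any three distinct directions are the directions of the sides of a triangle. For $k=4$, the triangle with walls $0.6$, $0.9$, $1.75$ gives two profiles. The case $k=2$ is trivial. The remaining lower bounds in parts 1 and 2 follow by using only $k-1$ values.

Part 3 combines Lemmas 7 and 9. For part 4, there are at most $k!/2$ interpretations of $Y$. The $k\times k$ identity table has tie number $k-2$ and satisfies $\sigma_X(\tau)=\tau$ for every $\tau$. □

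## 4 Deciding Local Monotonicity

As in [KBT08], we treat the problem as a constraint satisfaction problem with one binary constraint per arc. Profiles allow us to use much smaller domains.

### 4.1 Calculating candidate sets

Let the tie number be at most a fixed finite $t$, and let every sink have at most $h$ values. We define a *candidate set* $D_X$ for each variable, treating children before parents.

- For a sink, it contains one admissible interpretation for each profile.
- For any other variable $X$, we pick one child $Y$. Then $D_X$ consists of the interpretations $\sigma_X(\tau)$, with $\tau\in D_Y$, that are themselves admissible.

Every candidate set has at most $\beta(h,t)$ elements. In a solution, we may replace the interpretation of each sink by the candidate with the same profile. By induction, all variables then use candidates. So it suffices to search the candidate sets.

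**Lemma 11.** *For fixed finite $t$, the candidate sets can be calculated in time $2^h|\mathcal B|^{O(1)}$.*

*Proof.* For a given ordering, admissibility and the orderings of the parents are found by comparing cumulative probabilities. So only the sinks need attention.

For a sink $Y$, try all sequences of $\min(t+1,|\Omega(Y)|)$ distinct values as the start of an admissible ordering. There are at most $h^{t+1}$ of them. For values $x,x'$ of a parent, take the first $y$ in the sequence at which they do not tie, and a context in which their probabilities for $y$ differ. The value with the larger probability must come first. Thus the sequence leaves at most one possible ordering $\sigma_X$ for each parent.

Call $S\subseteq\Omega(Y)$ *good* if $\Pr(Y\in S\mid x,\mathbf z)$ is nonincreasing along $\sigma_X$ for all parents and contexts. An ordering of $Y$ induces these $\sigma_X$ exactly when all its prefixes are good. We find one, if it exists, by searching for a path from $\emptyset$ to $\Omega(Y)$ through good sets, adding one value per step. □

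Dynamic programming over a tree decomposition stores, for each bag, the combinations of candidates that extend to the subtree below it (see [KBT08, Section 3.4]). This gives the following bound.

**Theorem 12.** *Fix a finite $t$. Let $\mathcal B$ have tie number at most $t$ and at most $h$ values per sink; other variables may have any number of values. Given a tree decomposition of width $W$, the existence of a solution can be decided in time $2^h\beta(h,t)^W|\mathcal B|^{O(1)}$.*

### 4.2 Three orderings of one variable

For small $k$ and $t$, an arc cannot distinguish one of three candidates from the other two without distinguishing all three.

**Lemma 13.** *Let $(X,Y)$ be an arc without twins, and let $\tau_1,\tau_2,\tau_3$ be admissible orderings of $Y$. Suppose that*

*(i) $Y$ is ternary and the $\tau_i$ represent its three interpretations, or*

*(ii) $Y$ has four values and tie number at most 1, and the $\tau_i$ have three different profiles.*

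*Then the orderings $\sigma_i=\sigma_X(\tau_i)$ either all give the same interpretation, or they give three different interpretations and $X$ is ternary.*

*Proof.* In case (i) we use the differences of $(X,Y)$, and in case (ii) those of all arcs into $Y$. Each has at most one zero. The $\tau_i$ have three different pairs of ends. This is clear in case (i). In case (ii) it holds because the first and last value determine all signs. Viewed as edges on at most four vertices, these pairs form a star, a triangle or a path.

*The star is impossible.* Let $\tau_i$ run from $a$ to $b_i$. A difference with $d(a)\ne0$ has the same sign for all three orderings. If $d(a)=0$, then exactly one entry $d(b_i)$ differs in sign from the other two; call this $b_i$ *exceptional*. Such a $d$ has the same sign for the two orderings other than $\tau_i$. As there are three profiles, at least two values, say $b_1$ and $b_2$, are exceptional for some difference.

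The first and last nonzero entries of a difference have opposite signs. So an exceptional value is never the middle one of $b_1,b_2,b_3$. Hence $b_3$ lies between $b_1$ and $b_2$ in $\tau_3$, although $\tau_3$ ends in $b_3$.

*The triangle and the path.* After renumbering and reversing, we have
$$\tau_1=(a,\dots,b),\qquad\tau_2=(c,\dots,b),\qquad\tau_3=(c,\dots,a'),$$
where $a'=a$ for the triangle and $a'$ is the fourth value for the path. Put $\lambda(d)=d(a)$ for the triangle and $\lambda(d)=d(b)+d(c)$ for the path. Writing $s_i=s_d(\tau_i)$, we claim that
$$d(b)\ne0\Rightarrow s_1=s_2,\qquad d(c)\ne0\Rightarrow s_2=s_3,\qquad\lambda(d)\ne0\Rightarrow s_1\ne s_3.\tag{1}$$

Lemma 4 gives all of this directly, except the last implication for the path. There we are in case (ii), so some difference has $s_1=+1$ and $s_2=-1$. It vanishes only at $b$ and has $s_3=-1$. It is therefore positive at $a$ and $a'$ and negative at $c$. Its last nonzero entry along $\tau_1$ is negative, so $\tau_1=(a,a',c,b)$.

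Likewise, some difference has $s_2=+1$ and $s_3=-1$. It vanishes only at $c$ and has $s_1=+1$. It is positive at $a$ and $a'$ and negative at $b$. Its first nonzero entry along $\tau_3$ is negative, so $\tau_3=(c,b,a,a')$. Now $\{b,c\}$ is a prefix of $\tau_3$ and the complement of a prefix of $\tau_1$. This proves (1).

By (1), at least one of $d(b)$, $d(c)$, $\lambda(d)$ is zero. At most one is zero, because $d$ has at most one zero entry. Color each pair $\{x,x'\}\subseteq\Omega(X)$ with $b$, $c$ or $\lambda$, according to which of the three vanishes for its difference. By (1), $\sigma_1$ and $\sigma_2$ disagree exactly on the pairs of color $b$, and $\sigma_2$ and $\sigma_3$ exactly on those of color $c$. If only one color occurs, the three interpretations are equal.

Otherwise, two pairs with a common value have different colors. By linearity, if two sides of a triangle in $\Omega(X)$ have the same color, so does the third. Hence some triangle $x_1x_2x_3$ has all three colors. Any two of the $\sigma_i$ then agree on one pair and disagree on another, so the interpretations are different.

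Suppose that $X$ has a fourth value $x_0$. If $x_0x_1x_2$ had a single color, then $x_0x_3$ would have the color of $x_2x_3$ (by the triangle $x_0x_1x_3$) and that of $x_1x_3$ (by the triangle $x_0x_2x_3$). This is impossible. By symmetry, every triangle on these four values has three colors, so each color forms a perfect matching on them.

Restrict the $\sigma_i$ to these four values. If two orderings disagree exactly on a perfect matching, the matched values are adjacent in both, since a value between them would be exchanged with one of them. So colors $b$ and $c$ both match the first two values of $\sigma_2$, a contradiction. □

### 4.3 The polynomial cases

Call a binary constraint *simple* if it is a Cartesian product or a partial bijection. A system of simple constraints is solvable in polynomial time. Replace each product by restrictions on its two domains. Then, in each connected component of the remaining constraints, try all values of one variable and propagate. This is a special case of the 0/1/all constraints of [CCJ94].

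The graph of a constant or injective function is simple, also after restricting the domains. A function is constant or injective as soon as its restriction to every three-element subset is.

**Theorem 14.** *LOCAL MONOTONICITY$(k,t)$ is solvable in polynomial time if $k\le3$ or $k+t\le5$. The same holds for networks with tie number 0 whose sinks have at most five values, however many values the other variables have.*

*Proof.* We show that all constraints are simple.

*Tie number 0 and sinks with at most five values.* The candidate sets have at most $\beta(5,0)=2$ elements. Each arc constraint is a function from the candidates of the child to interpretations of the parent, so it is constant or injective.

*$k=4$ and $t\le1$.* We show, children first, that every non-sink with at least three candidates is ternary. Such a variable $X$ obtained its candidates from a child with at least three candidates. That child is a sink or, by induction, ternary. So Lemma 13 applies and shows that $X$ is ternary. It follows that Lemma 13 applies to any three candidates of any variable, and every arc gives a constant or injective function.

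*$k\le3$.* Use all admissible interpretations as domains. Arcs without twins are simple by Lemma 13(i). An arc gives a product if the parent is binary or if all its values are twins. In the remaining case, $x_1,x_2$ are twins and $x_3$ is not their twin. The arc is then monotone exactly when $x_3$ is not the middle value and, under $\tau$, one of $x_1,x_3$ has cumulative probabilities at least those of the other in all contexts. This is again a product. □

## 5 NP-Completeness

In this section and the next, $k\ge4$ and $k+t\ge6$. Then the networks allowed by $(k,t)$ include those allowed by one of the pairs $(6,0)$, $(5,1)$ and $(4,2)$.

### 5.1 Constructing gadgets

A *gadget* for a relation $R\subseteq\{0,1,2\}^r$ is an instance of LOCAL MONOTONICITY$(k,t)$ in which every arc leads from a ternary root to a sink. It has $r$ distinguished roots, and the tuples of their middle values in solutions form exactly $R$. Gluing gadgets at distinguished roots gives the conjunction of their relations. Renaming the values of a root permutes the symbols in its coordinate.

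**Lemma 15.** *There is a gadget for $I=\{(0,0),(1,1),(2,1)\}$.*

*Proof.* It also suffices to construct $J=I\cup\{(2,2)\}$. Indeed, exchanging 1 and 2 in the first coordinate of $J$ gives $I\cup\{(1,2)\}$, whose intersection with $J$ is $I$.

For $(6,0)$, apply Lemma 8 with $k=6$ and two triangles as parents. The first has walls $0.75$, $1.75$, $2.75$ and the second has walls $0.6$, $0.9$, $2.75$. The profiles arise by sorting at $\frac14,\frac54,\frac94$. With suitable names for the values, the middle values are $0,1,2$ for the first parent and $0,1,1$ for the second. This is $I$.

For $(5,1)$, apply Lemma 8 with $k=5$ and triangles with walls $0,\frac12,1$ and $0,\frac12,2$. Modulo $\frac52$, the profiles arise by sorting at $\frac14,\frac34,\frac54,\frac74,\frac94$. The middle values are $0,1,2,2,2$ and $0,1,1,1,2$. This is $J$.

For $(4,2)$, let $Y$ have values $A,B,C,D$, and three parents with value sets $\{A,B,C\}$, $\{A,B,D\}$ and $\{A,C,D\}$. Let $v_x$ be $\frac34$ at $x$ and $-\frac14$ elsewhere. The tie number is 2, and every ordering of $Y$ is admissible and induces its restriction on each parent.

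Force $B$ to be the middle value of the first parent, by giving that parent a binary child whose first value has probabilities $\frac14,\frac12,\frac34$ given $A,B,C$. The remaining interpretations of $Y$ are $DABC$, $ADBC$, $ABDC$ and $ABCD$. They give the other two parents the middle values $(A,A)$, $(D,D)$, $(B,D)$ and $(B,C)$. After renaming, this is $J$. □

**Lemma 16.** *Every relation $R\subseteq\{0,1,2\}^r$ has a gadget.*

*Proof.* By Lemma 15 and renaming, we can make a root $Z$ *test* a statement $T=\gamma$ about the middle value of a root $T$. This means that $Z=0$ if the statement holds and $Z=1$ otherwise.

To forbid the combination $T=\gamma$, $T'=\gamma'$, add roots $Z,Z',U$. Let $Z$ test both $T=\gamma$ and $U=0$. Let $Z'$ test both $T'=\gamma'$ and $U=1$. This excludes the given combination and nothing else. Taking $T'=T$ and $\gamma'=\gamma$ forbids a single value.

To forbid $(T_1,\dots,T_r)=(\gamma_1,\dots,\gamma_r)$, add roots $U_1,\dots,U_r$ with values *left*, *here* and *right*. Forbid

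- $U_1=\textit{left}$, and also $U_r=\textit{right}$;
- each combination $U_i=\textit{right}$, $U_{i+1}=\textit{left}$;
- each combination $U_i=\textit{here}$, $T_i=\gamma_i$.

Some $U_i$ must be *here*, so some $T_i\ne\gamma_i$. Conversely, if $T_i\neq\gamma_i$, choose *right* before position $i$, *here* at $i$, and *left* after it. Forbidding all tuples outside $R$ gives the gadget. □

### 5.2 NP-completeness proof

**Theorem 17.** *If $k\ge4$ and $k+t\ge6$, then LOCAL MONOTONICITY$(k,t)$ is NP-complete, even if every arc leads from a ternary root to a sink.*

*Proof.* A solution can be verified in polynomial time. For hardness we reduce from GRAPH 3-COLORABILITY [GJ79]. Take a ternary root for each vertex, and for each edge attach a copy of a fixed gadget for the relation $\ne$. The network has a solution if and only if the graph is 3-colorable. □

## 6 Optimality of the Treewidth Algorithm

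We now show that $\beta(k,t)$ is the best possible base in every NP-complete case. The proof does not require its numerical value.

### 6.1 The Strong Exponential Time Hypothesis

The Strong Exponential Time Hypothesis (SETH) [IP01] says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O((2-\varepsilon)^n)$. We use the following consequence, due to Lampis [Lam18, Theorem 2].

*Assume SETH. For every integer $B\ge2$ and $\varepsilon>0$ there is a $q$ such that constraint satisfaction with $n$ variables, domain size $B$ and constraints of arity at most $q$ cannot be solved in time $(B-\varepsilon)^n$ times a polynomial in the input size.*

### 6.2 The reduction

**Lemma 18.** *Some variable with at most $k$ values, finite tie number at most $t$ and only ternary parents has exactly $\beta(k,t)$ profiles.*

*Proof.* By Theorem 10(4), we may replace $t=\infty$ by $k-2$. Take a variable with $\beta(k,t)$ profiles and form the vectors $v_x$ of Section 2.3. Subtract the uniform distribution from each of them. Replace every parent by one ternary parent for each three-element subset of its values, using these vectors in Lemma 5.

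The tie number is still at most $t$. By Lemma 4, every admissible ordering stays admissible, and it induces on each triple the restriction of the ordering of the old parent.

The middle values of all triples determine an interpretation. Indeed, its ends are the values that are never in the middle, and if $e$ is the first value, then $x$ precedes $x'$ exactly when $x$ is the middle of $\{e,x,x'\}$. Binary parents have only one interpretation. So different profiles stay different. There cannot be more than $\beta(k,t)$ of them, by definition. □

Let $C\subseteq\{0,1,2\}^r$ be the set of profiles of this variable. If we use every parent twice, with the same vectors, we obtain a sink with two blocks of $r$ parents whose profiles are the pairs $(c,c)$ with $c\in C$. We call this sink a *link*. We arrange links in rows, with one column for each constraint, a layout familiar from [LMS18, Lam18].

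**Theorem 19.** *Fix $k\ge4$ and $t\le\infty$ with $k+t\ge6$. Given a tree decomposition of width $W$, LOCAL MONOTONICITY$(k,t)$ can be solved in time $\beta(k,t)^W|\mathcal B|^{O(1)}$. Assuming SETH, it cannot be solved in time $(\beta(k,t)-\varepsilon)^W|\mathcal B|^{O(1)}$ for any $0<\varepsilon<1$, even if the given decomposition is a path.*

*Proof.* For finite $t$ the algorithm is that of Theorem 12. For $t=\infty$ it is the dynamic program of [KBT08] on all $k!/2$ interpretations.

For the lower bound, let $B=\beta(k,t)$ and take $q$ from the result of Lampis. Consider an instance with $n$ variables and $M\ge2$ constraints, and identify its domain with $C$. Build a network as follows.

- For $1\le i\le n$ and $1\le j\le M$, create a block $R_{ij}$ of $r$ ternary roots.
- For $j<M$, join $R_{ij}$ and $R_{i,j+1}$ by a link $Y_{ij}$.
- For each $j$, express constraint $j$ by a gadget from Lemma 16, attached to the blocks $R_{ij}$ of the variables $i$ that occur in it.

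Only finitely many different gadgets are needed for fixed $k,t,q$. So they have bounded size, and the construction takes polynomial time. The links force all blocks in row $i$ to carry one common element of $C$, and they allow any element. Hence the network has a solution exactly when the instance is satisfiable.

We build a path decomposition in stages $j=1,\dots,M$, ignoring links that do not exist. At the start of stage $j$ the bag consists of the links $Y_{i,j-1}$. Add the gadget of constraint $j$, including its blocks. Then, for $i=1,\dots,n$, add $R_{ij}$ and $Y_{ij}$, remove $Y_{i,j-1}$, and remove $R_{ij}$ unless it belongs to the gadget. Finally, remove the gadget.

Every arc lies in a bag, every variable occupies consecutive bags, and the width is $n+O(1)$. An algorithm with base $B-\varepsilon$ would therefore contradict SETH. □

## 7 Conclusion

A table with $k$ columns and no ties is monotone for at most $\lfloor k/2\rfloor$ interpretations of its parent, and every two further ties allowed per pair of rows raise the order of growth by a factor $k$. Making all arcs monotone is easy on every graph when $k\le3$ or $k+t\le5$, although maximizing the number of monotone arcs is already hard for ternary variables [KBT08]. In all other cases the problem is NP-complete, and under SETH the number of profiles is exactly the base of its dependence on treewidth. When the tie number is bounded, variables with many values are not an obstacle unless they are sinks.

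We have not determined whether $\beta(k,1)$ equals $k-1$ or $k$ for even $k\ge6$. For $t\ge2$, the constants in Lemmas 7 and 9 are far apart. By Theorem 19, any improvement of these combinatorial bounds carries over directly to the running time.
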